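# A Short Proof of Explore-then-Commit for AI-Assisted Human Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI assistant that chooses which tests a person sees also determines what that person learns. Does an optimal assistant ever stop varying its choices? Guan, Raman, and Fang proved that it does, up to ties, even when features are correlated. Their proof changes one recommendation and bounds the effect of that change on all later learning. We give a shorter proof that needs no such bound. Late in the interaction, each set of recurring tests has an almost fixed loss, however these sets are scheduled. The theorem then follows from one comparison, with the policy that repeats the best such set forever. The proof is self-contained and replaces the original Lipschitz assumption by continuity.

## 1 Introduction

Decision-support systems influence their users beyond the decision at hand. For example, a clinician who is repeatedly shown a laboratory result gradually learns how much weight it deserves. A system that selects tests must therefore weigh the accuracy of today's diagnosis against the value of teaching.

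Noti et al. [2025] formalized this tradeoff and showed that, for independent features, some optimal policy recommends the same tests in every round. Guan et al. [2026] showed that such policies can be far from optimal once features are correlated. Their main structural result, Theorem 4.2, says that stationarity returns in the long run: every optimal policy eventually uses only those sets of recurring tests that are best for the human's limiting coefficients. To our knowledge, theirs is the only earlier proof. It is a sensitivity analysis that follows one altered recommendation through the rest of the learning process.

In this work, we show that the sensitivity analysis can be dropped. Once the recurring features have been seen often enough, *no* schedule of those features can move the human's coefficients very far. The remaining problem is then within $\varepsilon$ per round of a problem with no learning, in which repeating the cheapest set is optimal.

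Our contributions are:

1. A proof of the full theorem of Guan et al., including ties, from a single comparison of two policies.
2. A weaker hypothesis: the expected loss need only be continuous. Squared loss is therefore covered without a separate lemma.

## 2 Model and Problem Setup

We use the model of Guan et al. [2026].

### 2.1 Model

Each round $t=0,1,\dots$ brings a fresh feature vector $\mathbf x\in\mathbb R^n$ and a label $y=\mathbf a^\top\mathbf x+\xi$, where $\xi$ is independent noise. The AI reveals the features in a set $S_t\subseteq[n]$, which is *feasible* if $|S_t|\le k$. A human with coefficients $\hat{\mathbf a}$ who sees the set $S$ predicts $\hat y=\hat{\mathbf a}^\top\mathbb E[\mathbf x\mid\mathbf x_S]$. For a loss function $\ell$, the expected loss is

$$
\mathcal L(S,\hat{\mathbf a}):=\mathbb E[\ell(\hat y,y)\mid S,\hat{\mathbf a}].
$$

Let $m_i^{(t)}$ count the rounds before $t$ in which feature $i$ was shown. At count vector $\mathbf m$, the human holds the coefficients $\hat a(\mathbf m)=(\hat a_i(m_i))_{i\in[n]}$. All we require of learning is that

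$$
\hat a_i(m)\to a_i\quad\text{as }m\to\infty,\qquad\text{for each } i. \tag{1}
$$

This includes the rule $\hat a_i(m)=a_i-(a_i-\hat a_i^{(0)})\sqrt{\phi(m)}$ with $\phi(m)\to0$ used by Guan et al., and every other convergent count-based rule that they allow.

A policy $\pi$ chooses a feasible set $S_t=\pi(t,\mathbf m^{(t)})$ in each round. Since it may depend on $t$, every sequence of feasible sets is realized by some policy. Given $\delta\in(0,1)$, a policy is *optimal* if it minimizes

$$
J(\pi):=\sum_{t=0}^\infty\delta^t\,\mathcal L\bigl(S_t,\hat a(\mathbf m^{(t)})\bigr).
$$

The degenerate case $\delta=0$ is discussed in Appendix A.2.

### 2.2 Warm Up: Learning That Ends

Suppose that $M$ exposures teach a coefficient exactly. Under an optimal policy, there is a round by which every feature has either been learned or been shown for the last time. From then on, showing learned features leaves the human's coefficients unchanged, so each set of learned features has a fixed loss. If the policy ever used a set that was not cheapest among these, it could improve by repeating a cheapest one forever. The general proof is this argument with an error of $\varepsilon$ per round.

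## 3 Optimal Policies Eventually Commit

We now allow learning to continue indefinitely.

**Assumption 3.1.** For each feasible $S$, the map $\hat{\mathbf a}\mapsto\mathcal L(S,\hat{\mathbf a})$ is real-valued and continuous.

This is implied by the uniform Lipschitz condition in Assumption 4.1 of Guan et al. By (1), all reachable coefficient vectors lie in one bounded set. Hence the per-round losses are bounded, and $J$ converges absolutely for every policy.

**Theorem 3.2** (Guan et al. [2026, Theorem 4.2], under continuity alone). *Suppose Assumption 3.1 holds, and let $\pi^\star$ be an optimal policy with actions $S_0,S_1,\dots$. Let $R$ be the set of features that $\pi^\star$ shows infinitely often, and for $i\notin R$ let $c_i$ be the total number of times it shows $i$. Put*

$$
\bar a_i:=\begin{cases}a_i,& i\in R,\\ \hat a_i(c_i),& i\notin R,\end{cases}
\qquad\qquad
\mathcal A:=\{S\subseteq R:\ |S|\le k\}.
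$$

*Then there is a finite $T_d$ such that*

$$
S_t\in\arg\min_{S\in\mathcal A}\mathcal L(S,\bar{\mathbf a})\qquad\text{for every }t\ge T_d.
$$

*In particular, if this minimum is attained by only one set $S^\star$, then $S_t=S^\star$ for every $t\ge T_d$.*

Measure losses relative to the best limiting loss in $\mathcal A$. In late rounds, committing to a best set costs at most $\varepsilon$ per round, and no schedule within $\mathcal A$ costs less than $-\varepsilon$ per round. The future can thus repay at most $2\varepsilon/(1-\delta)$ for using a worse set now, which is too little when $\varepsilon$ is small. Appendix A.1 gives the complete proof.

The proof of Guan et al. [2026, Appendix D.4] replaces the action in one round and then replays the original actions. Since the replay takes place at different counts, that proof must:

- track two count trajectories and bound the coordinates on which they differ;
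- introduce a second vanishing sequence, the largest remaining one-step change in a coefficient;
- turn this change into a future penalty through the Lipschitz constant, and weigh the penalty against the immediate gain.

None of these steps appears in our proof, because the two policies are compared only through the fixed numbers $\mathcal L(S,\bar{\mathbf a})$. We keep two elementary observations from their argument: counts outside $R$ eventually freeze, and $\mathcal A$ is finite.

## 4 Related Works

**Test Selection with Human Learning.** The framework is due to Noti et al. [2025]. The correlated model and the statement of Theorem 3.2, under a Lipschitz hypothesis, are due to Guan et al. [2026]. Their Proposition 2.1 gives a symmetric instance in which alternating forever is optimal, so the uniqueness condition in the last sentence of the theorem cannot simply be removed. Our contribution is the proof and the weaker hypothesis.

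**Vanishing Experimentation.** It is a classical theme in Bayesian control that a discounting agent whose beliefs converge ends up acting myopically [Easley and Kiefer, 1988]. Related arguments appear for misspecified learners [Esponda and Pouzo, 2016] and for learning on networks [Huang et al., 2024]. A common route is to establish continuity of the dynamic program in the beliefs and pass to the limit. Theorem 3.2 is a deterministic instance of the same phenomenon, but our proof uses no value function or Bellman equation.

**Perturbed Discounted Problems.** An error of $\varepsilon$ per round changes a discounted sum by at most $\varepsilon/(1-\delta)$. This standard estimate is the simplest case of the simulation lemma [Kearns and Singh, 2002]; see also Singh and Yee [1994]. Using a constant action as a benchmark is likewise standard in bandit problems. We apply both ideas to the tail of an optimal policy, and invoke no result from these works.

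## 5 Discussion

**Relaxing Assumptions.** If $\mathbf x$ and $\xi$ have finite second moments, the expected squared loss is a polynomial of degree at most two in $\hat{\mathbf a}$, so Assumption 3.1 is immediate. This loss is generally not globally Lipschitz, and Guan et al. treat the Gaussian case through an additional lemma on bounded trajectories. Our proof also never uses the form of the label or of the prediction. It therefore applies unchanged to nonlinear models and to losses that include a price for each test, provided $\mathcal L$ stays continuous.

**Limitations.** Like the original theorem, ours asserts that $T_d$ is finite for each optimal policy, and does not identify its smallest value. We use the whole remaining learning error where Guan et al. use a one-step increment. For slow learners, the sufficient condition inside their proof can therefore give a better numerical bound on $T_d$.

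## A Proofs

### A.1 Eventual Commitment

*Proof of Theorem 3.2.* Write $g(S):=\mathcal L(S,\bar{\mathbf a})$, and let $S^\star$ minimize $g$ over the finite nonempty family $\mathcal A$. Subtracting a constant from $\mathcal L$ changes neither the optimal policies nor the minimizers of $g$. We may thus assume $g(S^\star)=0$, so that $g\ge0$ on $\mathcal A$.

Fix $\varepsilon>0$. By (1) and continuity, there is an $M$ such that

$$
\bigl|\mathcal L(S,\hat a(\mathbf m))-g(S)\bigr|\le\varepsilon\qquad\text{for all }S\in\mathcal A \tag{2}
$$

whenever $m_i\ge M$ for all $i\in R$ and $m_i=c_i$ for all $i\notin R$. Take $t$ large enough that $\mathbf m^{(t)}$ meets these two conditions. Showing a set in $\mathcal A$ preserves them, since it only raises counts in $R$.

Let $\pi'$ copy $\pi^\star$ before round $t$ and show $S^\star$ from round $t$ on. The two policies have the same losses before round $t$. From round $t$ on, both use only sets in $\mathcal A$ (for $\pi^\star$, because the counts outside $R$ are already final), so (2) applies to both in every such round. By optimality, then (2), then $g\ge0$,

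$$
0\;\ge\;\frac{J(\pi^\star)-J(\pi')}{\delta^t}\;\ge\;\sum_{j=0}^\infty\delta^j\bigl(g(S_{t+j})-2\varepsilon\bigr)\;\ge\;g(S_t)-\frac{2\varepsilon}{1-\delta}.
$$

This holds for all large $t$, and $\varepsilon$ was arbitrary, so $g(S_t)\to0$. Since $g$ takes finitely many values on $\mathcal A$, we have $S_t\in\mathcal A$ and $g(S_t)=0$ for all large $t$. That is, $S_t$ is eventually a minimizer, and it equals $S^\star$ if the minimizer is unique. $\qquad\blacksquare$

### A.2 The Case $\delta=0$

The model of Guan et al. nominally allows $\delta=0$, but their proof also needs $\delta^t>0$, and the statement is false without it. Take $n=k=1$, a standard normal feature, no noise, absolute loss, and $\hat a_1(m)=a_1=1$ for all $m$. This loss is Lipschitz in the coefficient. Showing $\{1\}$ costs $0$, and showing $\emptyset$ costs $\mathbb E|x_1|>0$. When $\delta=0$, the policy $\{1\},\emptyset,\{1\},\emptyset,\dots$ has $J=0$ and is therefore optimal. It has $R=\{1\}$, yet it uses the non-minimizer $\emptyset$ infinitely often.

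If optimality at $\delta=0$ is instead taken to mean minimizing the current loss in every round, the theorem remains true. In that case (2) directly gives $g(S_t)\le2\varepsilon$ for all large $t$, and the proof ends as before.
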